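# Scarf's Procedure for Integer Programming Can Be Doubly Exponential under Every Ordering of the Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

White, Caplin and Van der Heyden showed that Scarf's integer programming procedure, with points labeled by their last violated constraint, stays close to the path of a dual simplex algorithm. We show that it need not share the efficiency of that algorithm, however the constraints are ordered. For each fixed ε > 0 and infinitely many m, there is a program with m constraints, n = O(log m) variables and coefficients of polylogarithmic length on which, under every ordering, the simplex path is a single half-line while Scarf's path has at least $m^{(1/2-\varepsilon)m}$ primitive sets containing the linear programming solution. These sets use at most $m^2$ lattice points, and for that number of points the constant 1/2 is best possible.

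**Key words:** dual simplex algorithm, integer programming, lower bounds, primitive sets, Scarf's algorithm

## I. Introduction

Scarf [1981] solves the integer program

$$\max\ a_0x\quad\text{s.t.}\quad a_jx\ge b_j\ \ (j=1,\dots,m),\qquad x\in\mathbb Z^n,$$

by following a path of primitive sets. White, Caplin and Van der Heyden [1982] identified the limit of this path, under refinement of the lattice, as the path of a dual simplex algorithm. They also proved that on any fixed lattice the primitive sets cover the limit path and that each of them meets it. They hoped that Scarf's procedure would therefore share some of the efficiency of the simplex method, and they proposed starting it at a primitive set containing the linear programming solution.

Both algorithms leave the user to choose the order of the constraints. In the linear program a perfect choice always exists: if the constraints of an optimal basis are placed last, the limit path is a half-line. An example that is bad for one ordering thus leaves open whether the fault lies with the procedure or with the ordering.

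We construct integer programs for which all orderings are bad. Under each ordering the limit path has no pivot, but Scarf's path has at least $m^{(1/2-\varepsilon)m}$ primitive sets containing the linear programming solution. Since $n=O(\log m)$, this number is $2^{2^{\Omega(n)}}$. The coefficients have $(\log m)^{O(1)}$ bits, so Kannan's [1987] algorithm solves the same programs in time $m^{O(\log\log m)}$. Because one program defeats all orderings, it does not help to choose the ordering at random or to compute it from the data.

The bound is also extremal. The primitive sets we count are formed from at most $m^2$ lattice points, and that many points can form at most $m^{(1/2+o(1))m}$ primitive sets, whatever their labels. Thus the monotonicity properties found by White, Caplin and Van der Heyden, even combined with the best ordering, do not lower the leading constant in the exponent.

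Several earlier results are related. The limit procedure is an application of Van der Heyden's complementarity algorithm, for which Birge and Gana [1983] gave exponential examples. Examples that defeat every choice of a parameter are known for the missing label in Lemke paths [Morris, 1994; Savani and von Stengel, 2006] and for the projection in the shadow simplex method [Black, 2024]. Long simplex paths cannot account for our bound, since our programs have only $2^{O(n^2)}$ bases. The number of all primitive sets of a finite point set was studied, in the language of monomial ideals, by Agnarsson [1997] and by Bayer, Peeva and Sturmfels [1998]. The upper bound above is due to the latter authors. We know of no earlier doubly exponential bound for Scarf's procedure that holds for all orderings.

Section II recalls the two algorithms. Section III finds a common structure in all orderings. Section IV uses it to prescribe how certain points should violate the constraints, and Section V realizes these points in a lattice of logarithmic dimension. Section VI proves the main theorem.

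## II. Primitive Sets, Orderings, and the Two Paths

We use the standing assumptions of White, Caplin and Van der Heyden [1982].

**2.1. Assumptions:** Every region $\{x: a_jx\ge c_j,\ j=0,\dots,m\}$ is bounded, and any $n$ of the rows $a_0,\dots,a_m$ are linearly independent.

The constraints will keep their names $1,\dots,m$ while their order varies.

**2.2. Definition: Labeling:** Given an ordering $\prec$ of the constraints, an infeasible lattice point is labeled by the $\prec$-last constraint it violates. A feasible lattice point has label 0.

Write $x>_jx'$ if $a_jx>a_jx'$, or if these values are equal and the lexicographic rule breaks the tie in favor of $x$. That rule compares the values of row 0 and then of the constraints in order. We use only that $>_j$ is a strict total order refining the values of $a_j$.

**2.3. Definition: Primitive Set:** Lattice points $x^0,\dots,x^m$ form a primitive set if

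(P1) $x^i>_jx^j$ whenever $i\ne j$;

(P2) no lattice point $x$ satisfies $x>_jx^j$ for all $j$.

The set *contains* $y\in\mathbb R^n$ if $a_jy\ge a_jx^j$ for all $j$. It is *completely labeled* if all labels occur, and *almost completely labeled* if exactly the labels $1,\dots,m$ occur.

In general a primitive set may also include ideal points called slacks. Those we construct include none. We rely on the following result of Scarf [1981], restated in Sections II and V of White, Caplin and Van der Heyden [1982].

**2.4. Theorem (Scarf):** Under (2.1) and the labeling (2.2), the replacement steps of the procedure arrange all almost completely labeled primitive sets in one sequence, which leads to the unique completely labeled set. The value $a_0x^0$ never increases along it.

We call this sequence *Scarf's path*. To bound its length from below, it suffices to exhibit many almost completely labeled sets.

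Every such set has $a_jx^j<b_j$ for $j\ge1$. It therefore contains the linear programming solution $x^*$ exactly when $a_0x^0\le a_0x^*$. The sets containing $x^*$ thus form a terminal portion of the path, and we count only sets in this portion.

**2.5. Definition: Limit Path:** A point $y$ is on the limit path if there are constraints $j_1\prec\dots\prec j_n$ such that

(i) $y$ satisfies every constraint after $j_1$;

(ii) $a_{j_1}y\le b_{j_1}$, and constraints $j_2,\dots,j_n$ hold with equality;

(iii) rows $0,j_1,\dots,j_n$ form a dual feasible basis, meaning that some combination of them with positive coefficients is zero.

## III. A Schedule for Every Ordering

We begin with some motivation. Suppose first that the ordering is known. Two successive inequalities can serve as a *register*: as one is pressed in and the other relaxed, the pair runs through a series of positions. Suitably placed points make the next register run through all its positions at each position of the first. The path then behaves like an odometer with about $m/2$ wheels.

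If the ordering is unknown, points must be provided for every possible register, and those meant for one ordering obstruct the primitive sets meant for another. We shall make the points of a register harmless unless a *permit* for it is stored in another pair of inequalities, called a *cell*. The position of an earlier register determines what a cell stores. Among the many positions are some that describe the actual ordering correctly, and these are the ones we count. The present section shows that every ordering has room for this arrangement.

Fix $\eta\le1/4$ with $1/\eta$ a positive integer, and put $t=13000/\eta^3$. Constants in $O(\cdot)$ may depend on $\eta$. Let $r$ be large, let $I=\{1,\dots,r\}$, and choose a prime $q$ with $r/\eta\le q\le2r/\eta$.

For $0\le\alpha<q$ and $0<\beta<q$, the *cells* of $(\alpha,\beta)$ are the pairs of distinct indices $u,u'\in I$ with

$$(u-\alpha)(u'-\alpha)\equiv\beta\pmod q. \tag{1}$$

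Since $\beta\ne0$, distinct cells are disjoint. Given an ordering of $I$, call an index *late* if it is the later member of a cell, and *free* otherwise.

**3.1. Definition: Schedule:** A schedule of length $k$ consists of

(i) free indices $i_1\prec j_1\prec\dots\prec i_k\prec j_k\prec i_{k+1}$, the pairs $R_h=(i_h,j_h)$ being called registers;

(ii) distinct cells $C_1,\dots,C_{k'}$, with $k'\le k$, containing none of these indices;

(iii) a partition of $\{R_2,\dots,R_k\}$ into lists $L_1,\dots,L_{k'}$, possibly empty, of at most $t$ registers each.

For $h\le k'$, both members of $C_h$ must come after $R_h$ and before every register in $L_h$.

**3.2. Lemma:** For large $r$, every ordering of $I$ has a schedule of length $k\ge(1/2-\eta)r$ for some $(\alpha,\beta)$.

**Proof:** Let $S$ be the largest integer with $28\cdot2^S\sqrt q\le\eta r$. For large $r$ we have $S\ge1$, and maximality gives

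$$4^S>\frac{\eta^2r^2}{56^2q}\ge\frac{\eta^3r}{6272}. \tag{2}$$

From the beginning of the ordering, cut consecutive windows $W_1,\dots,W_{2S}$ with $|W_s|=\lceil7\sqrt{2^sq}\,\rceil$. Their total size is at most $8\sqrt q\,2^S/(1-2^{-1/2})\le\eta r$.

Choose $\alpha$ and $\beta$ independently and uniformly modulo $q$, for the moment allowing $\beta=0$. A given pair satisfies (1) with probability $1/q$. For two different pairs, the left sides of (1) differ by a nonzero polynomial in $\alpha$ of degree at most one. Both pairs therefore satisfy (1) with probability at most $1/q^2$.

Let $N_s$ count the pairs within $W_s$ that satisfy (1). The preceding estimates give

$$\operatorname{Var}N_s\le \mathbb EN_s,\qquad \mathbb EN_s\ge\frac{|W_s|^2}{3q}\ge16\cdot2^s.$$

By Chebyshev's inequality, $\Pr(N_s<2^s)\le4/\mathbb EN_s\le2^{-s}/4$. These probabilities sum to less than $1/4$. The number of all pairs in $I$ satisfying (1) has mean at most $\eta r/2$, so it exceeds $\eta r$ with probability at most $1/2$. Finally, $\Pr(\beta=0)\le1/4$. Hence some $(\alpha,\beta)$ with $\beta\ne0$ has at most $\eta r$ cells in all and at least $2^s$ cells within each $W_s$.

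For $s=1,\dots,S$, take the earlier members of $2^{2s-1}$ cells within $W_{2s-1}$ and pair them consecutively into $4^{s-1}$ registers. Assign to each of these registers its own cell within $W_{2s}$. This defines $R_h$ and $C_h$ for $h\le k'$.

At least $(1-2\eta)r$ free indices follow the windows. Reserve the last as $i_{k+1}$ and pair the others consecutively, discarding at most one. As $k'\ge1$, the total number of registers is at least $(1/2-\eta)r$.

For $s<S$, divide the $4^s$ registers in $W_{2s+1}$ among the lists of the chosen cells in $W_{2s}$, four to a list. Divide the registers after the windows among the lists of the chosen cells in $W_{2S}$. There are at most $r/2$ of them, and $4^{S-1}t\ge r/2$ by (2). ∎

## IV. Patterns of Violation

We now specify the points of the example by the amounts by which they violate the constraints in $I$. The specification does not depend on the ordering.

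**4.1. Definition: Pattern:** A pattern $p$ assigns a positive integer *level* $p_u$ to each index $u$ in a subset of $I$, its *support*. Given a vector $d$ of positive integers indexed by $I$, we say that $p$ is *under* $d$ if $p_u\le d_u$ throughout its support. Such a pattern *touches* $u$ if $p_u=d_u$.

The number $d_u$ will be the distance by which inequality $u$ has been relaxed.

Lists and register positions are encoded in base $r+1$. Put

$$\Lambda=(r+1)^{2t}-1,\qquad V=(r+1)^{2t+4}-1,\qquad H=2\Lambda+4,\qquad D=H+2V+4.$$

An integer $\lambda\in[0,\Lambda]$ is read as $t$ ordered pairs of digits. It *names* those pairs whose digits are distinct and nonzero. An integer $v\in[0,V]$, called a *word*, is read as $(i^+,u,u',\lambda,\kappa)$, where $\lambda$ occupies $2t$ digits and each other entry occupies one.

For a cell with members $u<u'$ in numerical order, and for an ordered pair $(i,j)$ of distinct indices, define the patterns

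$$\langle u,u';\lambda\rangle:\quad u\mapsto2+2\lambda,\quad u'\mapsto2+2(\Lambda-\lambda),$$

$$[i,j;v]:\quad i\mapsto H+2+2v,\quad j\mapsto H+2+2(V-v).$$

In each of them, one level rises as the other falls.

A *phase* is a quadruple $(\alpha,\beta,i_1,j_1)$, with $(\alpha,\beta)$ as in Section III and with $i_1,j_1$ distinct elements of $I$. We identify it with the positive integer $\theta$ having these four digits in base $q$.

In phase $\theta$, a *permit* for $(i,j)$ is any pattern $\langle u,u';\lambda\rangle$ on a cell of $(\alpha,\beta)$ such that $\lambda$ names $(i,j)$. In addition, the empty pattern is a permit for $(i_1,j_1)$.

**4.2. Definition: Patterns of a Phase:** The family $P_\theta$ consists of the following patterns.

(a) The *start*, $i_1\mapsto1$.

(b) For each $u\in I$, the *floor* $u\mapsto D$.

(c) For each cell, two *guards*, each giving level $H$ to one member and level 1 to the other.

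(d) For each ordered pair $(i,j)$, each permit for it, and each word $v=(i^+,u,u',\lambda,\kappa)$, let $B$ be the union of the permit and $[i,j;v]$. Include:

- (d1) $B$ with its level at $i$ raised by one;
- (d2) if $i^+\ne0$, $B$ with its level at $j$ raised by one and with $i^+\mapsto1$ added;
- (d3) if $u<u'$ form a cell, the two patterns obtained by adding to $B$ either $u\mapsto3+2\lambda$ or $u'\mapsto3+2(\Lambda-\lambda)$.

A pattern in (d) is omitted if the indices of its constituent parts are not distinct.

Every support has between one and five elements, and every level lies in $[1,D]$.

We combine the phases by means of the objective function. A *record* is a pair $(\omega,p)$ consisting of an integer *value* and a pattern. Each pattern of each $P_\theta$ gives one record: add $\theta D$ to all its levels, and assign the value $2\theta$ to the start and $2\theta+1$ to any other pattern. The only further record is $(0,\text{empty pattern})$.

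**4.3. Lemma:** For every ordering of $I$ there are $k\ge(1/2-\eta)r$, an integer $\omega_0>0$, and $r^k$ distinct vectors $d$ with the following properties. For each $d$, exactly $r+1$ records have value at least $\omega_0$ and pattern under $d$. They can be named $\rho^0,\dots,\rho^r$ so that

(i) $\rho^0$ has value $\omega_0$ and touches no index;

(ii) for $u\in I$, the record $\rho^u$ has value $\omega_0+1$ and touches $u$ only;

(iii) their supports are nonempty, and every index is the last element of one of these supports.

As $d$ varies, $\rho^0$ is fixed and each $\rho^u$ ranges over at most $r$ records.

**Proof:** Take the schedule of (3.2), and let $\theta$ be the phase given by its $(\alpha,\beta)$ and its first register. We first work with the unshifted patterns of $P_\theta$.

For $h\le k'$, let $u_h<u_h'$ be the members of $C_h$, and fix $\lambda_h$ naming exactly the registers in $L_h$. Choose arbitrary digits $\kappa_1,\dots,\kappa_k\in\{1,\dots,r\}$ and set

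$$v_h=\begin{cases}(i_{h+1},u_h,u_h',\lambda_h,\kappa_h),&h\le k',\\ (i_{h+1},0,0,0,\kappa_h),&h>k'.\end{cases}$$

Define $d$ as follows.

- On $R_h$, it exceeds both levels of $[i_h,j_h;v_h]$ by one.
- On $C_h$, it exceeds both levels of $\langle u_h,u_h';\lambda_h\rangle$ by one.
- At every remaining late index, it equals 1.
- At every remaining free index, including $i_{k+1}$, it equals $D$.

Different digits give different vectors. Call a cell *unused* if it is not among the $C_h$. On an unused cell, $d$ exceeds $H$ at the earlier member and equals 1 at the later member. On each $C_h$, both entries of $d$ are less than $H$.

No pattern $\langle u,u';\lambda\rangle$ on an unused cell is under $d$, because both its levels are at least 2. On $C_h$, such a pattern is under $d$ exactly when

$$2\lambda\le2\lambda_h+1\quad\text{and}\quad-2\lambda\le-2\lambda_h+1,$$

that is, when $\lambda=\lambda_h$. Consequently, the pairs with a permit under $d$ are precisely $R_1,\dots,R_k$. Each has exactly one such permit, which touches nothing and whose support precedes the register. The same calculation shows that $[i_h,j_h;v]$ is under $d$ exactly when $v=v_h$, and it too touches nothing.

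The complete list of patterns of $P_\theta$ under $d$ is therefore as follows.

| Pattern | Index touched | Last index of support |
|---|---|---|
| start | none | $i_1$ |
| (d1) for $R_h,v_h$ | $i_h$ | $j_h$ |
| (d2) for $R_h,v_h$ | $j_h$ | $i_{h+1}$ |
| (d3) for $R_h,v_h$ and $u\in C_h$, where $h\le k'$ | $u$ | $u$ |
| guard of an unused cell, with level 1 at its late member $u$ | $u$ | $u$ |
| floor at $u$, where $d_u=D$ | $u$ | $u$ |

The order conditions of (3.1) give the last column and ensure that none of these patterns was omitted in (4.2). Each index occurs exactly once in the middle column and at least once in the last. Each listed pattern depends on at most one digit $\kappa_h$.

Now add $\theta D$ to every entry of $d$ and put $\omega_0=2\theta$. The comparisons within phase $\theta$ are unchanged. Records of smaller phases, and the empty record, have value below $\omega_0$. A record of a larger phase has a level exceeding $(\theta+1)D$, so it is not under $d$. ∎

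## V. The Integer Program

We must now find lattice points that realize the records. The constraints in $I$ will be called *main*. Further *auxiliary* constraints will exclude unwanted lattice points. The procedure can relax these too, and the ordering can put them anywhere. We therefore provide each with a lattice point that violates it alone, and only slightly.

Write $f_j(x)=b_j-a_jx$ for the violation of constraint $j$, and $\varphi(x)$ for $a_0x$ plus a constant. A point $x$ *represents* the record $(\omega,p)$ if

- $|\varphi(x)-\omega|<1/4$;
- $|f_u(x)-p_u|<1/4$ for $u$ in the support of $p$;
- $f_u(x)<0$ for all other $u\in I$.

**5.1. Lemma:** There is a program satisfying (2.1), with $n=O(\log r)$ variables, $r$ main constraints, $n$ auxiliary constraints and rational data of $(\log r)^{O(1)}$ bits, that has the following properties. The set

$$X=\{x\in\mathbb Z^n:\ \varphi(x)\ge-1/2,\ \ f_j(x)\le3/2\text{ for all auxiliary }j\}$$

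is finite and splits into parts $X_0$ and $X_1$, and:

(i) Every point of $X_0$ satisfies the auxiliary constraints and represents a record. Every record is represented in $X_0$.

(ii) Every point of $X_1$ satisfies the main constraints, violates an auxiliary constraint, and has a larger objective value than all points of $X_0$. Each auxiliary constraint is the only constraint violated by some point of $X_1$.

(iii) The auxiliary surpluses $s_i=-f_{r+i}$, $i=1,\dots,n$, are affine coordinates on $\mathbb R^n$. In these coordinates, each of $\varphi,-f_1,\dots,-f_r$ has a positive constant term and $n$ negative coefficients.

The proof uses four classical devices: the polynomials that show cyclic polytopes to be neighborly [Gale, 1963], linearization of products [Glover, 1975], aggregation of equations [Bradley, 1971], and the relation between the Frobenius problem and lattice-free simplices [Scarf and Shallcross, 1993].

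**Proof:** *Step 1: Records as polynomials.* Put $Q=20r^4$. Given a record $(\omega,p)$ with nonempty support, list the support as $u_1,\dots,u_5$, with repetitions if necessary. Interpolate $Qp$ on the support and round the coefficients to the nearest integers. Rounding changes values on $I$ by at most $5r^4/2$. We obtain an integer polynomial $\psi$ of degree at most four with

$$|\psi(u_h)-Qp_{u_h}|\le Q/8,\qquad h=1,\dots,5. \tag{3}$$

By Lagrange's formula, its coefficients have absolute value at most $r^c$, for an integer constant $c$ independent of the record.

Put $G=Q+5r^{c+4}$. For any such $\psi$ satisfying (3) and this coefficient bound, define

$$f(u)=\frac1Q\Big(\psi(u)-G\prod_{h=1}^5(u-u_h)^2\Big).$$

Then $f$ is within $1/8$ of $p$ on the support and is at most $-1$ elsewhere on $I$. For the empty record take $f=-1$. Let $\Xi\subset\mathbb Z^{12}$ be the set of all vectors obtained in this way by listing $\omega$ and the eleven coefficients of $Qf$. For fixed $u$, the number $f(u)$ is a linear function of this vector.

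*Step 2: A small linear description.* Membership in $\Xi$ can be expressed by the existence of $O(1)$ integers, of absolute value $r^{O(1)}$, that satisfy a Boolean combination of $O(1)$ polynomial inequalities. These have bounded degree and integer coefficients of size $r^{O(1)}$.

Indeed, besides the twelve coordinates, take as unknowns the digits of the phase, the permit and the word, the indices and levels of the pattern, the coefficients of $\psi$, and the quotients in the at most two congruences (1) that occur. Definition (4.2) has a bounded number of cases. In each case the levels are affine in the digits, and naming a pair is a disjunction over $t$ positions.

Shift the unknowns to be nonnegative, and build up each monomial one factor at a time. To express a product $yz$ with $0\le y,z\le M$, write $y=\sum_i2^iy_i$ with $y_i\in\{0,1\}$. The inequalities

$$0\le z_i\le z,\qquad z-M(1-y_i)\le z_i\le My_i$$

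force $z_i=y_iz$, so that $yz=\sum_i2^iz_i$. For an integer affine expression $e$ with $|e|\le M$, the truth value $\chi\in\{0,1\}$ of the statement $e\ge0$ is enforced by

$$-M(1-\chi)\le e\le(M+1)\chi-1.$$

The Boolean combination, in conjunctive normal form, then needs one inequality per clause.

After adding slack variables, $\Xi$ is the image under an integer affine map of the nonnegative integer solutions of affine equations

$$e_1(y)=\dots=e_{l-1}(y)=0.$$

There are $O(\log r)$ variables and equations, the coefficients are integers of size $r^{O(1)}$, and every solution has coordinate sum at most some positive integer $U=r^{O(1)}$.

*Step 3: One equation.* Append two nonnegative variables $y',y''$ to $y$, and let $\nu$ be the resulting number of variables. Add the equations $e_0=e_l=0$, where $e_0(y)=y'$ and $e_l(y)=\sum_{i=1}^\nu y_i-U$. The image of the solution set is still $\Xi$. Define $w$ and $\gamma$ by the identity

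$$w\cdot y-\gamma=\sum_{h=0}^lT^he_h(y).$$

Take for $T$ a sufficiently large fixed power of $r$. Then $w_i\ge T^l/2$ for all $i$, we have $0<\gamma\le2UT^l$, and every $|e_h(y)|$ is at most $T-2$ when $y\ge0$ and $\sum y_i\le10U$.

This last condition covers every $y\ge0$ with $w\cdot y\le2\gamma+T$. Successive reduction modulo $T$ therefore shows that a nonnegative integer vector satisfies $w\cdot y=\gamma$ exactly when all the $e_h$ vanish.

Call an integer *attainable* if it equals $w\cdot y$ for a nonnegative integer vector $y$. Modulo $T$ we have $\gamma\equiv0$ and $w\cdot y\equiv y'$. Thus $2\gamma+T-1$ is unattainable, since attaining it would require $y'\equiv-1$ with $0\le y'\le T-2$. On the other hand, $y'$ and $y''$ have weights $T^l+1$ and $T^l$, so every integer from $T^{2l}$ on is attainable. There is consequently a largest unattainable integer $F$, and

$$2\gamma<F<T^{2l}.$$

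*Step 4: A simplex with a lattice point just beyond each facet.* Consider the integer vectors $(y,z)\in\mathbb Z^\nu\times\mathbb Z$, now of any sign, satisfying

$$w\cdot y=\gamma+z(F-\gamma). \tag{4}$$

Let $\bar e$ be the unit vector of $y'$ minus that of $y''$, so that $w\cdot\bar e=1$. The formulas

$$z=w\cdot x-\gamma,\qquad y=x+(F-\gamma-1)z\bar e$$

identify the solutions of (4) with the points $x\in\mathbb Z^\nu$. Put $n=\nu+1$ and define affine functions of $x$ by

$$g_i=8y_i+3z+4\quad(i\le\nu),\qquad g_n=3-2z.$$

We classify the lattice points at which all $g_i\ge-2$. They have $z\le2$.

- If $z\le0$, then $y\ge0$. For $z<0$ the right side of (4) is negative, so $z=0$. These points are exactly the nonnegative solutions of $w\cdot y=\gamma$, and all $g_i\ge3$ there.
- If $z=1$, then $w\cdot y=F$, so some $y_i$ is negative. Necessarily $y_i=-1$ and $g_i=-1$.
- If $z=2$, then $g_n=-1$.

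In every case, each $g_i$ is either $-1$ or at least 1.

Each $g_i$ is the only negative one at some such point. For $i\le\nu$, attain $F+w_i$ by a vector. Its $i$th entry is zero, since $F$ is unattainable. Lower that entry to $-1$ and take $z=1$. For $i=n$, take $z=2$ and a vector attaining $2F-\gamma$, which exceeds $F$.

By (4), $\sum_{i\le\nu}w_ig_i$ is a positive constant plus a positive multiple of $z$. Adding a suitable multiple of $g_n$ and normalizing gives

$$\sum_{i=1}^n\pi_ig_i=\sigma,\qquad \pi_i>0,\quad\sum_i\pi_i=1,$$

for a constant $\sigma>0$. The values of the $g_i$ determine $x$, so the region where all $g_i\ge-2$ is a bounded simplex.

*Step 5: The program.* Introduce an $n$th integer variable $\zeta$. Put $J=\lceil\sigma\rceil+3$ and take as auxiliary constraints

$$s_i=g_i-J\zeta\ge0,\qquad i=1,\dots,n.$$

Since

$$\zeta=\Big(\sigma-\sum_i\pi_is_i\Big)\Big/J, \tag{5}$$

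the $s_i$ are affine coordinates on $\mathbb R^n$. Moreover, a lattice point with all $s_i\ge-2$ has $\zeta\le0$.

Steps 1 and 2 express $\omega$ and $f(u)$ as affine functions $\omega(y)$ and $f(u;y)$. Define the objective and the main constraints $f_u\le0$ by

$$\varphi=\omega(y)+J_1z+J_2\zeta,\qquad f_u=f(u;y)-J_1z-J_2\zeta.$$

Choose $J_1$ so large that, at the points of Step 4 with $z\ge1$ and $\zeta=0$, every $f_u$ is at most $-1$ and $\varphi$ exceeds all record values by at least 1.

By (5), property (iii) holds for all sufficiently large $J_2$. Then $\varphi$ is bounded above on the cone where all $s_i\ge-2$. A further increase of $J_2$ makes $\varphi<-1$ on the part of this cone where $\zeta\le-1$.

The lattice points of the simplex

$$\Omega=\{\varphi\ge-1,\ \ s_i\ge-2\text{ for all }i\}$$

are now exactly the points of Step 4 with $\zeta=0$. Let $X_0$ consist of those with $z=0$, and $X_1$ of the others. All have $\varphi\ge0$ and $s_i\ge-1$. Properties (i) and (ii) hold, and they persist if every function changes by less than $1/8$ on $\Omega$.

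By Cramer's rule, the vertices of the simplices used above have coordinates of $(\log r)^{O(1)}$ bits. The integers $J_1,J_2$ can therefore be chosen of such length.

*Step 6: Nondegeneracy.* Add $\delta(j+1)^{i-1}$ to the $i$th entry of $a_j$, for all $i$ and $j$. Each $n\times n$ minor becomes a polynomial in $\delta$ whose leading coefficient is a nonzero Vandermonde determinant. By Cramer's rule, the signs required in (iii) are governed by polynomials in $\delta$ that do not vanish at zero.

All these polynomials have degree $O(n)$ and rational coefficients of $(\log r)^{O(1)}$ bits. By Cauchy's bound, their nonzero roots have absolute value at least $2^{-(\log r)^{O(1)}}$. Choose a smaller positive $\delta$, again of $(\log r)^{O(1)}$ bits, for which every function changes by less than $1/8$ on $\Omega$. Then all minors are nonzero and (iii) persists. Property (iii) also gives the boundedness in (2.1).

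The perturbed region $\{\varphi\ge-1/2,\ s_i\ge-3/2\text{ for all }i\}$ is convex, contains $X_0\cup X_1$, and misses the boundary of $\Omega$. It therefore lies in $\Omega$, and its lattice points are exactly $X_0\cup X_1$. ∎

## VI. The Lengths of the Two Paths

**6.1. Theorem:** For every $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. For infinitely many $m$ there is a feasible integer program satisfying (2.1), with $m$ constraints, $n\le C\log m$ variables and integer coefficients of at most $(\log m)^C$ bits, such that under every ordering of the constraints:

(i) the limit path is a half-line ending at the linear programming solution $x^*$;

(ii) Scarf's path, with the labeling (2.2), includes at least $m^{(1/2-\varepsilon)m}$ primitive sets that contain $x^*$, have no slacks, and together use at most $m^2$ lattice points.

**Proof:** Choose $\eta<\varepsilon$ and take the program of (5.1), with $m=r+n$. It is feasible because the empty record is represented. Multiplying rows by positive numbers changes neither path, so we may clear denominators at the end. Fix any ordering of all $m$ constraints.

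*The limit path.* By (5.1)(iii), the point $s=0$ uniquely maximizes $\varphi$ subject to the auxiliary constraints, and it satisfies the main constraints. It is therefore $x^*$.

In the coordinates $s$, the auxiliary rows are the unit vectors, while all other rows are strictly negative. The only dual feasible basis containing row 0 thus consists of row 0 and the $n$ auxiliary rows. Let $s_i\ge0$ be the first auxiliary constraint in the ordering. Condition (2.5)(ii) describes the half-line on which $s_i\le0$ and the other coordinates vanish. All main constraints hold there, so (2.5)(i) holds too. This proves (i).

*Choice of points.* Take the auxiliary constraints $j$ in the given order. Let $x^j$ be the $>_j$-largest point among those $x\in X_1$ that have label $j$ and satisfy

$$x>_ix^i\quad\text{for all auxiliary }i\prec j.$$

A candidate exists. Indeed, a point violating only $j$ satisfies each earlier constraint $i$, whereas $x^i$ violates it.

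Apply (4.3) to the induced ordering of $I$, and take one of its vectors $d$. For $j=0,\dots,r$, let $x^j$ be the $>_j$-largest representative of $\rho^j$ in $X_0$. We claim that $x^0,\dots,x^m$ form a primitive set.

*Verification of (P1).* For row 0, we have $\varphi(x^0)<\omega_0+1/4$, while all the other chosen points have $\varphi>\omega_0+3/4$.

For a main row $u$, we have $f_u(x^u)>d_u-1/4$. Every other chosen point either satisfies constraint $u$ or represents a record with level at most $d_u-1$ there. In both cases it has $f_u<d_u-3/4$.

For an auxiliary row $j$, the point $x^j$ violates constraint $j$. The points $x^0,\dots,x^r$ satisfy it. So does $x^i$ for auxiliary $i\prec j$, since its label is $i$. For auxiliary $i\succ j$, the relation $x^i>_jx^j$ was required in choosing $x^i$.

*Verification of (P2).* Suppose a lattice point $x$ satisfies $x>_jx^j$ for all $j$. Since all the $x^j$ belong to $X$, the comparisons for row 0 and the auxiliary rows put $x$ in $X$.

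If $x\in X_1$, its label is an auxiliary constraint $j$. It was then a candidate for $x^j$, which contradicts $x>_jx^j$.

If $x\in X_0$, let it represent $(\omega,p)$. The comparisons give $\omega>\omega_0-1/2$, and $p_u<d_u+1/2$ on the support of $p$. By integrality, $\omega\ge\omega_0$ and $p$ is under $d$. By (4.3) the record is some $\rho^j$, which contradicts the choice of $x^j$.

*Labels and counting.* For auxiliary $j$, the point $x^j$ has label $j$. For $j\le r$, its label is the last index in the support of $\rho^j$. By (4.3)(iii) the set is almost completely labeled, and by (2.4) it lies on Scarf's path. Since $x^0$ satisfies the auxiliary constraints, $a_0x^0\le a_0x^*$. Hence the set contains $x^*$.

The primitive set determines $d$, because $d_u$ is the integer nearest to the maximum of $f_u$ over its members. We have therefore found $r^k\ge r^{(1/2-\eta)r}$ distinct sets. As $r=m-O(\log m)$ and $\eta<\varepsilon$, this is at least $m^{(1/2-\varepsilon)m}$ for large $r$.

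Finally, $x^0$ and the $n$ auxiliary points do not depend on $d$, and each of the other $r$ points has at most $r$ possibilities. At most $1+n+r^2\le m^2$ lattice points are used. ∎

To see that the exponent is sharp, we use the following known bound. It rests on a polytope of Scarf and appears in algebraic form in Bayer, Peeva and Sturmfels [1998, Theorems 4.3 and 6.3]. We include the short argument.

**6.2. Theorem:** In a program with $m$ constraints satisfying (2.1), a set $Y$ of $N\ge m+2$ lattice points has at most $2\binom{N}{\lfloor(m+1)/2\rfloor}$ subsets that are primitive sets.

**Proof:** For $x\in Y$, let $h_j(x)$ count the points $x'\in Y$ with $x'>_jx$. Map $x$ to $(T^{h_0(x)},\dots,T^{h_m(x)})$.

Given a primitive set in $Y$, divide the $j$th coordinate of every image by $T^{h_j(x^j)}$. As $T\to\infty$, the images of $x^0,\dots,x^m$ tend to the unit vectors, by (P1). Every other image is positive and has a coordinate tending to infinity, by (P2). For large $T$, the hyperplane through the first $m+1$ images thus has all the others strictly on one side.

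For one sufficiently large $T$, distinct primitive sets therefore give distinct facets of an $(m+1)$-dimensional polytope with at most $N$ vertices. By the upper bound theorem [McMullen, 1970], such a polytope has at most the stated number of facets. ∎

For $N=m^2$ this bound is at most $2(2em)^{(m+1)/2}=m^{(1/2+o(1))m}$. Hence the constant 1/2 in (6.1)(ii) cannot be increased, even if the conclusion is required for only one ordering.

Theorem (6.1) also limits the proposed initialization. Under every ordering, there is a primitive set on the path that contains $x^*$ and from which at least $m^{(1/2-\varepsilon)m}$ replacement steps remain. No such statement can hold for every set containing $x^*$, since the completely labeled set is one of them. The theorem concerns the given lattice and the labeling by the last violated constraint, and it makes no claim about finer grids or other labeling rules.
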